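# Which covariate-dependent priors can be learned? A loop criterion for infinite softmax mixtures of experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okazaki and Yano (2026) estimate a covariate-dependent prior of regression coefficients by nonparametric maximum likelihood (NPMLE) over infinite softmax mixtures. They leave open whether continuous priors are identifiable and whether the estimator converges. We study both questions when the gate and the experts share their covariates. We assume compactly supported mixing measures, a covariate support with interior, and a known expert family whose mixtures are identifiable. The data then always determine the atoms of the prior with their gates, the support of the regression slopes, and a hull $K$ of the full support. For semialgebraic $K$, we characterize the continuous functions whose prior means are identified for all priors on $K$: their integrals around the loops of $K$ must vanish. In particular, all priors on $K$ are identified if and only if $K$ contains no simple closed curve. For Gaussian experts with known variance, a correctly specified model, and a bounded design with density bounded below on a cube, the NPMLE is consistent for every identified mean. If the coefficients range over a compact set with interior and the gate slopes over a ball of bounded radius $R$, it attains the minimax Wasserstein risk, which has order $R+\log\log n/\log n$. The first term disappears when the gate slopes lie on a fixed finite grid.

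## 1 Introduction

Suppose that $n$ independent units yield a response $y_i$ and a covariate $z_i\in\mathbb R^d$ according to

$$
y_i\sim\psi(\cdot\,;a_i+b_i^\top z_i),\qquad \beta_i=(a_i,b_i)\sim G^*(\cdot|z_i),\qquad i=1,\ldots,n. \tag{1}
$$

Here $\psi(y;\eta)$ is the density of a generalized linear model with linear predictor $\eta$. The latent vector $\beta_i\in\mathbb R^p$, $p=d+1$, consists of an intercept and a vector of regression slopes. Covariate-dependent $g$-modeling aims to recover the conditional prior $G^*$.

Without restrictions this is impossible, since the responses at $z$ see $\beta$ only through the single projection $\eta_z(\beta)=a+b^\top z$. Okazaki and Yano (2026) restrict the prior to the *infinite Mixture-of-Expertizing* (iMoE) class

$$
G_H(A|z)=\frac{1}{\Lambda_H(z)}\int_{A\times\mathbb R^d}e^{\gamma^\top z}\,dH(\beta,\gamma),\qquad \Lambda_H(z)=\int e^{\gamma^\top z}\,dH, \tag{2}
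$$

where $H$ is a compactly supported probability measure. We call $\gamma$ the gate slope. Their NPMLE is a softmax-gated mixture of experts (MoE) with a data-driven number of experts.

Their framework allows different covariates in the gate and the experts, but all their simulations and their health survey analysis use shared covariates, as in (1). The fitted prior is the object they interpret. It is therefore essential to know which of its features are determined by the data.

In this paper we show that the answer is geometric. Fill in the support of the prior along the intercept direction, and call the result its *hull*. Under Condition 1 below, we prove the following.

- The hull is always identified, as are all atoms, their gates, and the aggregated gate of each separated piece of the hull (Theorem 1).
- On a semialgebraic hull, loops are the only obstruction. For continuous $u$, the mean of $u(\beta)$ at $z$ is identified for all priors on the hull exactly when $\oint u\,\eta_z^m\,d\eta_z=0$ for every loop and every $m\ge0$ (Theorem 2).
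- If the prior has a positive continuous density on a convex body, then at a given $z$ the closure of its identified set contains every distribution on that body with the correct law of $\eta_z$ (Theorem 3). Here competitors may have any compact set of gate slopes.

In the Gaussian setting of Condition 2, the NPMLE converges to the identified set (Theorem 4). It also attains the minimax risk for the prior when the gate slopes range over a bounded ball or a finite grid (Theorem 5). For a ball of fixed positive radius, that risk does not tend to zero.

### 1.1 Literature review and contributions

Four lines of work are relevant.

*NPMLE and $g$-modeling.* Consistency of the NPMLE under identifiability goes back to Kiefer and Wolfowitz (1956), and Redner (1981) treated convergence to an equivalence class. Jiang and Guntuboyina (2025) proved consistency in Gaussian mixtures of regressions with a prior common to all units. The moment method behind the rate $\log\log n/\log n$ is that of Wu and Yang (2020) for Gaussian location mixtures. In our problem most moments of the prior are not identified, which produces the additional term $R$.

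*Mixture of Experts.* Jiang and Tanner (1999), Nguyen, Nguyen and Ho (2023), and Bariletto et al. (2026) identify a finite softmax MoE among finite competitors. Nguyen, Nguyen and Ho (2023) observed that $e^{\gamma^\top z}\psi(y;a+b^\top z)$ is annihilated by $\nabla_b-\partial_a\nabla_\gamma$, and used this to explain slow rates in overfitted models. The same identity underlies our counterexamples. Our main task is the converse one of finding all the ambiguity it creates in infinite mixtures. In a similar spirit, Nguyen and Nguyen (2026) give geometric conditions on the support that suffice to identify infinite location-scale Gaussian mixtures.

*Random coefficients.* For coefficients independent of the regressors, see Beran and Millar (1994) and Gaillac and Gautier (2021). Dependence has been handled with instruments (Masten and Torgovitsky, 2016), panel data (Botosaru and Powell, 2026), or additive structure (Breunig, 2021). We use none of these.

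*Integral geometry.* Our problem concerns a Radon transform of a measure that varies analytically with the direction of projection. Boman and Quinto (1987) proved support theorems when this variation is a known analytic weight. Here it is unknown, and the transform has a kernel. Our main tool is a localization property of that kernel (Proposition 2). Its proof borrows the Ehrenpreis cutoff functions of analytic microlocal analysis (see Hörmander, 1983).

### 1.2 Organization

Section 2 reduces identification to a linear problem. Section 3 states the identification theorems, and Section 4 treats the NPMLE. Section 5 gives examples, and Section 6 discusses what remains open. The proofs are in the Appendix.

## 2 The iMoE class with shared covariates

### 2.1 Observational equivalence

A *mixing measure* is a compactly supported probability measure on $\mathbb R^p\times\mathbb R^d$. Put $f_H(y|z)=\int\psi(y;\eta_z(\beta))\,dG_H(\beta|z)$. The following condition is in force throughout.

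**Condition 1.** (a) The density $\psi$ is known, and a compactly supported distribution $Q$ on $\mathbb R$ is determined by $\int\psi(\cdot\,;\eta)\,dQ(\eta)$. (b) The support of the law of $z_i$ has nonempty interior.

Part (a) holds for Gaussian experts with known variance. By factorial moments, it also holds for log-link Poisson experts and for log-link negative binomial experts with known dispersion. It fails for Bernoulli experts.

Write $H\sim H'$ if $f_H(\cdot|z)=f_{H'}(\cdot|z)$ for almost every covariate value. A quantity is *identified at $H$* if it takes the same value at every $H'\sim H$. Competitors need not be discrete, and their supports are not prescribed.

The support $S_H$ of $G_H(\cdot|z)$ does not depend on $z$.

**Definition 1 (Hull).** A set in $\mathbb R^p$ is *intercept-convex* if, whenever it contains $(a,b)$ and $(a',b)$, it contains the segment between them. The *hull* $K_H$ is the smallest intercept-convex set containing $S_H$.

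The hull is compact and has the same projection onto the slope coordinates as $S_H$. It is semialgebraic whenever $S_H$ is. Recall that a set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A *loop* will mean a continuous semialgebraic closed curve, which necessarily has finite length.

### 2.2 Null measures

For a compactly supported finite signed measure $\mu$ on $\mathbb R^p\times\mathbb R^d$, let $\mu_z(A)=\int_{A\times\mathbb R^d}e^{\gamma^\top z}d\mu$. We call $\mu$ *null* if

$$
\Phi(t,z):=\int e^{t(a+b^\top z)+\gamma^\top z}\,d\mu=0\qquad\text{for all }(t,z)\in\mathbb C\times\mathbb C^d. \tag{3}
$$

Let $H\oplus H'$ be the law of $(\beta,\gamma+\gamma')$, where $(\beta,\gamma)\sim H$ and $(\beta',\gamma')\sim H'$ are independent. Then

$$
\mu=H\oplus H'-H'\oplus H\quad\text{satisfies}\quad \mu_z=\Lambda_H(z)\Lambda_{H'}(z)\{G_H(\cdot|z)-G_{H'}(\cdot|z)\}. \tag{4}
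$$

**Proposition 1 (Reduction to null measures).** *We have $H\sim H'$ if and only if the measure in (4) is null. In that case the two priors give the same law to $\eta_z$ at every $z\in\mathbb R^d$.*

Null measures can be built as follows. Let $\tau_z=\sum_\alpha z^\alpha\tau^\alpha$ be a polynomial whose coefficients are compactly supported finite signed measures on $\mathbb R^p$. Suppose that the image of $\tau_z$ under $\eta_z$ is zero for all real $z$. For a nonzero $\rho\ge0$ in $C_c^\infty(\mathbb R^d)$, integration by parts shows that

$$
\mu=\sum_\alpha\tau^\alpha\otimes(-\partial)^\alpha\rho(\gamma)\,d\gamma\quad\text{satisfies}\quad\mu_z=\tilde\rho(z)\tau_z,\qquad\tilde\rho(z)=\int e^{\gamma^\top z}\rho\,d\gamma>0. \tag{5}
$$

Thus $\mu$ is null. If two mixing measures satisfy $H'-H=\epsilon\mu$, then $\Lambda_{H'}=\Lambda_H$, and so

$$
H'\sim H,\qquad G_{H'}(\cdot|z)-G_H(\cdot|z)=\epsilon\,\frac{\tilde\rho(z)}{\Lambda_H(z)}\,\tau_z. \tag{6}
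$$

We use two families of such polynomials:

$$
\int u\,d\tau_z=\oint_{\mathcal L}u\,\eta_z^m\,d\eta_z,\qquad\text{and}\qquad\tau_z=T_0+\sum_{j=1}^dz_jT_j. \tag{7}
$$

In the first, $\mathcal L$ is a loop and $m\ge0$ is an integer. In the second, $T=(T_0,\ldots,T_d)$ is a compactly supported divergence-free vector measure. Both have zero image under $\eta_z$, because $F(\eta_z)\,d\eta_z$ is an exact differential for every continuous $F$.

The next proposition constrains *every* null measure. Condition (3) says that $\mu_z$ cancels along whole level sets of $\eta_z$. It turns out that the cancellation between separated parts of a level set is very rigid.

**Proposition 2 (Localization).** *Let $\mu$ be null and supported on $K\times\mathbb R^d$, with $K$ compact. Fix $z\in\mathbb R^d$ and a nondegenerate compact interval $J$. Let $W$ be a relatively open and closed subset of $K\cap\eta_z^{-1}(J)$. On the interior of $J$, the image of $\mu_z|_W$ under $\eta_z$ has a density that extends to an entire function.*

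Both propositions are proved in the Appendix.

## 3 Theoretical results on identification

### 3.1 Features that are always identified

The first theorem requires no regularity of the prior.

**Theorem 1 (Hull, atoms and aggregated gates).** *Suppose that Condition 1 holds and $H\sim H'$. Let $z\in\mathbb R^d$.*

*(i) We have $K_H=K_{H'}$. In particular, the support of the regression slopes is identified.*

*(ii) For every Lebesgue-null Borel set $N\subset\mathbb R$, the restrictions of $G_H(\cdot|z)$ and $G_{H'}(\cdot|z)$ to $\eta_z^{-1}(N)$ coincide.*

*(iii) If $W$ is relatively open and closed in $K_H$, then $\int_WF(\eta_z)\,dG_H(\cdot|z)=\int_WF(\eta_z)\,dG_{H'}(\cdot|z)$ for every bounded Borel $F$.*

By (i), the data determine whether a regression slope is nonnegative for all units. By (ii), atoms and their gates are identified even inside a continuous background. Hence a discrete prior is identified against all competitors. Part (iii) supports the aggregation of experts proposed by Okazaki and Yano: the summed gate of a separated piece of the hull is identified, even if the distribution within the piece is not.

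### 3.2 The loop criterion

Since the hull is identified, we can study one hull at a time. The following is our main result.

**Theorem 2 (Loop criterion).** *Suppose that Condition 1 holds. Let $K\subset\mathbb R^p$ be nonempty, compact, semialgebraic and intercept-convex. Let $\Gamma\subset\mathbb R^d$ be compact with nonempty interior. For $z\in\mathbb R^d$ and continuous $u:K\to\mathbb R$, the following are equivalent.*

*(a) The mean $\int u\,dG_H(\cdot|z)$ is identified at every $H$ with $S_H\subset K$.*

*(b) This mean agrees at any two equivalent mixing measures on $K\times\Gamma$ whose priors both have support $K$.*

*(c) For every loop $\mathcal L$ in $K$ and every integer $m\ge0$,*

$$
\oint_{\mathcal L}u\,\eta_z^m\,d\eta_z=0.
$$

By (b), shrinking the gate slopes to a small ball does not help, even if the support is known. The criterion has a simple form in important cases.

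**Corollary 1 (Level sets and trees).** *Let $K$ be as in Theorem 2.*

*(i) Suppose that every component of $K$ is simply connected. Then (a)–(c) hold if and only if, for all but finitely many $t$, the function $u$ is constant on each connected component of $K\cap\{\eta_z=t\}$.*

*(ii) The whole conditional prior is identified at every $H$ with hull $K$ if and only if $K$ contains no simple closed curve.*

With one covariate, the question about the whole prior needs no semialgebraic assumption.

**Proposition 3 (One covariate).** *Suppose that Condition 1 holds, $d=1$, and $K$ is nonempty, compact and intercept-convex. The conditional prior is identified at every $H$ with hull $K$ if and only if $K$ has empty interior.*

### 3.3 Identification at a given prior

We next fix $H$. The competitors constructed here may have larger gate slopes than $H$.

Call a prior with semialgebraic support *nondegenerate* in either of two cases. In the first, $S_H$ has dimension one and $G_H(\cdot|0)$ dominates a positive multiple of length on $S_H$. In the second, $G_H(\cdot|0)$ dominates a positive multiple of surface measure on some smooth embedded patch of dimension at least two.

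**Theorem 3 (Identified set of a given prior).** *Suppose that Condition 1 holds.*

*(i) A nondegenerate prior with connected semialgebraic support is identified if and only if its support is intercept-convex and contains no simple closed curve.*

*(ii) Let $S_H=K$ be convex with nonempty interior. Fix $z$, and suppose that $G_H(\cdot|z)$ has a Lebesgue density that is positive and continuous on the interior of $K$. Then the weak closure of $\{G_{H'}(\cdot|z):H'\sim H\}$ consists of all probability measures on $K$ that give $\eta_z$ the same law as $G_H(\cdot|z)$.*

In case (ii), let $\underline b(t)$ and $\overline b(t)$ be the extreme values of $b_1$ on $K\cap\{\eta_z=t\}$. The sharp bounds on the mean slope $E[b_1|z]$ are then $E[\underline b(\eta_z)|z]$ and $E[\overline b(\eta_z)|z]$. If $K$ is a coordinate box and $z=0$, they span the entire range of $b_1$.

## 4 Theoretical results on the NPMLE

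Let $B\subset\mathbb R^p$ and $\Gamma\subset\mathbb R^d$ be nonempty compact sets. Let $\hat H$ be a measurable maximizer of $\sum_i\log f_H(y_i|z_i)$ over the set $\mathcal P(B\times\Gamma)$ of probability measures on $B\times\Gamma$. Put $\hat G=G_{\hat H}$, and let $W_1$ denote the 1-Wasserstein distance.

**Condition 2.** The experts are $N(\eta,\sigma^2)$ with $\sigma$ known. The $z_i$ are i.i.d. with compact support $\mathcal Z$, and their law dominates a positive multiple of Lebesgue measure on some cube. The true prior is $G^*=G_{H^*}$ with $H^*\in\mathcal P(B\times\Gamma)$.

### 4.1 Consistency

**Theorem 4 (Consistency for identified features).** *Under Condition 2, the $W_1$ distance from $\hat H$ to $\{H\in\mathcal P(B\times\Gamma):H\sim H^*\}$ tends to zero in probability. The following limits also hold in probability.*

*(i) If $u$ is continuous and its mean at $z$ is identified at $H^*$, then $\int u\,d\hat G(\cdot|z)\to\int u\,dG^*(\cdot|z)$.*

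*(ii) If the prior is identified at $H^*$, then $\sup_{z\in\mathcal Z}W_1(\hat G(\cdot|z),G^*(\cdot|z))\to0$.*

*(iii) If $O$ is open and its boundary misses $K_{H^*}$, then $\hat G(O|z)\to G^*(O|z)$ for each $z$.*

### 4.2 Minimax risk

For $n\ge3$, define

$$
\epsilon_n=\frac{\log\log n}{\log n},\qquad\mathcal R_n(\Gamma)=\inf_{\tilde G}\ \sup_{H\in\mathcal P(B\times\Gamma)}E_H\sup_{z\in\mathcal Z}W_1\bigl(\tilde G(\cdot|z),G_H(\cdot|z)\bigr),
$$

where the infimum runs over all estimators.

**Theorem 5 (Minimax risk for the conditional prior).** *Suppose that Condition 2 holds and $B$ has nonempty interior.*

*(i) Fix $R_0>0$. If $\Gamma=\{\gamma:|\gamma|\le R\}$ with $0\le R\le R_0$, then $\mathcal R_n(\Gamma)\asymp R+\epsilon_n$, with constants independent of $n$ and $R$.*

*(ii) If $\Gamma$ is a fixed finite set, then $\mathcal R_n(\Gamma)\asymp\epsilon_n$, with constants that may depend on $\Gamma$.*

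*In both cases the NPMLE attains the stated order.*

Thus the grid of gate slopes in the Grid-EXMoE procedure of Okazaki and Yano has a statistical role beyond computation. The assumption that the true gate slopes lie on the grid makes the prior estimable.

The obstruction in (i) also affects empirical Bayes decisions. Its proof gives two equivalent models whose mean slopes differ by at least $cR$ throughout $\mathcal Z$. Their oracle posterior means therefore differ by at least $cR$ in $L^2$. Every rule for estimating the slope of a new unit has squared-error regret at least of order $R^2$ under one of the two.

## 5 Examples

The following examples have $d=1$.

**Discrete priors.** The smooth Voronoi prior of Okazaki and Yano belongs to the iMoE class and has six atoms. It is identified against all competitors, and the NPMLE is consistent for it under Condition 2.

**Circle.** Each regime of their switching circle design uses a uniform prior $G$ on a circle, of radius $r$ say. Represent $G$ by $H=G\otimes\mathrm{Unif}[-R,R]$, for any $R>0$. Apply (6) to the circle itself, with $m=0$ and $\rho$ supported in $(-R,R)$. Since $|\oint b\,d\eta_z|=\pi r^2$, we obtain an equivalent model with the same bound on the gate slopes and a different mean regression slope at every $z$.

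**Half circles.** The uniform prior on $\{a^2+b^2=1,\ a\ge0\}$ is identified. The uniform prior on $\{a^2+b^2=1,\ b\ge0\}$ is not, because its support is not intercept-convex.

**Horseshoe.** Let $K=\{|a-b^2|\le0.1,\ |b|\le1\}$ and $z=0$. For $t>0.1$, each nonempty level set $\{a=t\}$ has one component with $b>0$ and one with $b<0$. Both generate the same response distribution at $z=0$. Nevertheless, Corollary 1(i) shows that the division of prior mass between the two arms is identified.

## 6 Discussion

With shared covariates, the softmax structure identifies the hull, the atoms and the gates of separated pieces of the hull. On a semialgebraic hull, the remaining ambiguity is described by loops. Features of a fitted prior that fail the loop criterion need a further assumption, such as discreteness of the true prior.

The ambiguity comes from sharing. Suppose the experts use separate covariates $w$, and the support of $(w,z)$ has interior. Then (3) holds with $b^\top w$ in place of $b^\top z$ for all $(t,w,z)$, which forces $\mu=0$. In the other direction, our equivalent pairs agree at every $z$ for every expert family. The non-identification results therefore also apply to discrete shared covariates and to Bernoulli experts.

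Some questions remain. Theorem 3(i) does not cover disconnected supports, and for $d\ge2$ we have no necessary and sufficient criterion for general compact hulls. We have not determined how the constant in Theorem 5(ii) grows as the grid is refined. Finally, Section 4 concerns global maximizers with known variance, whereas the EXMoE algorithms seek local maximizers and tune the variance.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### Proof of Proposition 1

Suppose that $H\sim H'$. By Condition 1(a) and (4), $\Phi(\cdot,z)=0$ for almost every covariate value. By continuity this holds on the covariate support, which contains an open set. Since $\Phi$ is entire, it vanishes identically. Conversely, (3) and (4) show that the two laws of $\eta_z$ have the same Laplace transform at every $z$. ∎

### Proof of Proposition 2

The proof has three steps. We first replace (3) by a sequence of approximate differential equations. We then apply them to test functions that isolate $W$. Finally, we read off the decay of an orthogonal expansion. Constants do not depend on the integer $k\ge1$.

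**Step 1.** Let $R>0$ bound $|\gamma|$ on the support of $\mu$. For a function $U$ of $\beta$, define

$$
D_kU(\beta,\gamma)=\sum_{j=0}^k\frac1{j!}\,\partial_a^{k-j}(\gamma^\top\nabla_b)^jU(\beta).
$$

Take $U=e^{i\omega^\top\beta}$ with $\omega=(t,\xi)\in\mathbb R\times\mathbb R^d$, and put $\lambda=R|\omega|/k$. Then

$$
D_kU=i^kU\sum_{j\le k}\frac{t^{k-j}(\gamma^\top\xi)^j}{j!},\qquad|\gamma^\top\xi|\le k\lambda.
$$

If $|t|\le\lambda$, the sum is at most $\lambda^k\sum_jk^j/j!=(e\lambda)^k$ in absolute value.

If $|t|>\lambda$, the corresponding expression with all $j\ge0$ integrates to $(it)^k\Phi(it,\xi/t)=0$. We may therefore replace the sum by minus its tail $j>k$. In the tail $|t|^{k-j}\le\lambda^{k-j}$, so the same bound holds. In both cases,

$$
\Bigl|\int D_ke^{i\omega^\top\beta}\,d\mu\Bigr|\le\|\mu\|\,(eR|\omega|/k)^k.
$$

Put $q=p+1$. Let $U\in C^{k+q}$ be supported in a fixed ball, and let $\|U\|_{k+q}$ be the largest supremum norm of its partial derivatives of order at most $k+q$. Integration by parts gives $|\hat U(\omega)|\le C^k\|U\|_{k+q}(1+|\omega|)^{-k-q}$. By Fourier inversion,

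$$
\Bigl|\int D_kU\,d\mu\Bigr|\le(C/k)^k\,\|U\|_{k+q}. \tag{8}
$$

**Step 2.** Write $J=[t_0-h,t_0+h]$, $s=(t-t_0)/h$ and $K_J=K\cap\eta_z^{-1}(J)$. The sets $W$ and $K_J\setminus W$ are disjoint and compact, so they are at least $2\delta$ apart for some $\delta>0$.

Put $r=q+1$. Let $\chi_k$ be the indicator of the $\delta$-neighborhood of $W$, convolved with $k+r$ copies of a standard mollifier of radius $\delta/\{2(k+r)\}$. Then $\chi_k=1$ near $W$ and $\chi_k=0$ near $K_J\setminus W$. Placing each derivative on a different copy gives $|\partial^\alpha\chi_k|\le(Ck)^{|\alpha|}$ for $|\alpha|\le k+q$.

Let $F_k(t)=(1-s^2)_+^{k+r}$, which belongs to $C^{k+q}$. Cauchy's estimate for the polynomial $(1-s^2)^{k+r}$ gives $|F_k^{(j)}|\le C^kj!$ for $j\le k+q$. By the Leibniz rule, $U=\chi_k\cdot(F_k\circ\eta_z)$ satisfies $\|U\|_{k+q}\le(Ck)^k$.

The function $U$ vanishes near every point of $K\setminus W$. Also $\partial_a\eta_z=1$ and $\nabla_b\eta_z=z$. Hence, on the support of $\mu$,

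$$
D_kU=1_W\,F_k^{(k)}(\eta_z)\sum_{j\le k}\frac{(\gamma^\top z)^j}{j!}.
$$

The last sum differs from $e^{\gamma^\top z}$ by at most $C^k/k!$. Let $\nu$ be the image of $\mu_z|_W$ under $\eta_z$. Then (8) yields

$$
\Bigl|\int F_k^{(k)}\,d\nu\Bigr|\le C^k. \tag{9}
$$

**Step 3.** By Rodrigues' formula, $F_k^{(k)}=(-2/h)^kk!\,(1-s^2)^rP_k(s)$ on $J$, where $P_k$ is the Jacobi polynomial for the weight $(1-s^2)^r$. Thus (9) gives

$$
\Bigl|\int P_k(s)(1-s^2)^r\,d\nu\Bigr|\le C^k/k!.
$$

The squared weighted norm of $P_k$ has order $1/k$. On any fixed complex disc, Rodrigues' formula and Cauchy's estimate give $|P_k|\le C^k$. The Jacobi series of $\nu$ therefore converges locally uniformly on $\mathbb C$ to an entire function $w$.

The measure $(1-s^2)^r\{d\nu-w(t)\,dt\}$ on $J$ annihilates every polynomial, so it is zero. Hence $\nu$ has density $w$ on the interior of $J$. ∎

### Proof of Theorem 1

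Let $\mu$ be the null measure in (4).

**(i)** Fix a real $t\ne0$. As a function of $z$, (3) is a Laplace transform in the variable $\gamma+tb$. Hence, for every Borel $A\subset\mathbb R^d$,

$$
\int e^{ta}1\{b+\gamma/t\in A\}\,d(H\oplus H')=\int e^{ta}1\{b+\gamma/t\in A\}\,d(H'\oplus H).
$$

Let $(a_0,b_0)\in S_H$, and let $A$ be the ball of radius $2\delta$ about $b_0$. For large $t>0$ we have $|\gamma/t|<\delta$ on both supports. The left side is then at least $c_\delta e^{t(a_0-\delta)}$, with $c_\delta>0$. The right side is at most $e^{ta_\delta}$, where

$$
a_\delta=\sup\{a:(a,b)\in S_{H'},\ |b-b_0|\le3\delta\}.
$$

Letting $t\to\infty$ gives $a_\delta\ge a_0-\delta$. By compactness, letting $\delta\to0$ gives a point $(a_+,b_0)\in S_{H'}$ with $a_+\ge a_0$. The same argument with $t\to-\infty$ gives $(a_-,b_0)\in S_{H'}$ with $a_-\le a_0$. Thus $S_H\subset K_{H'}$, and symmetry proves (i).

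**(ii)** Fix $\xi\in\mathbb R^d$. The image of $e^{i\xi^\top b}\mu_z$ under $\eta_z$ has Fourier transform

$$
\int e^{it\eta_z+i\xi^\top b}\,d\mu_z=\int e^{it\eta_z+i\xi^\top b+\gamma^\top z}\bigl(1-e^{\gamma^\top\xi/t}\bigr)\,d\mu=O(1/|t|)
$$

as $|t|\to\infty$, where we subtracted $\Phi(it,z+\xi/t)=0$. This transform is in $L^2$, so the image measure is absolutely continuous. Consequently,

$$
\int_{\eta_z^{-1}(N)}e^{it\eta_z+i\xi^\top b}\,d\mu_z=0\qquad\text{for all }t,\xi.
$$

Since $(\eta_z,b)$ are linear coordinates on $\mathbb R^p$, the restriction of $\mu_z$ to $\eta_z^{-1}(N)$ is zero.

**(iii)** By (i), $\mu$ is supported on $K_H\times\mathbb R^d$. Apply Proposition 2 with an interval $J$ containing $\eta_z(K_H)$ in its interior. The entire density vanishes near the ends of $J$, and hence everywhere. ∎

### Proof of Theorem 2

Clearly (a) implies (b).

Assume (b). Given $\mathcal L$ and $m$, form $\mu$ from (5) and the first family in (7), with $\rho$ supported in $\Gamma$. Let $M$ be a probability measure on $K\times\Gamma$ whose $\beta$-marginal has support $K$. The measures $\mu^++M$ and $\mu^-+M$ have equal mass. Normalize them to obtain $H'$ and $H$. Both priors have support $K$, and (6) together with (b) gives (c).

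It remains to derive (a) from (c). We encode the level sets of $\eta=\eta_z$ in a finite graph, the Reeb graph. We show that a null measure defines a circulation on this graph, and we lift the circulation to loops.

We use standard facts from Bochnak et al. (1998, Chapters 2 and 9). A semialgebraic set has finitely many components, and any two points of a component are joined by a semialgebraic path. A bounded continuous semialgebraic curve on a bounded open interval has limits at both ends. A compact semialgebraic set has a finite semialgebraic triangulation.

**Step 1.** By the triviality theorem of Hardt (1980), there are levels $t_1<\cdots<t_N$, with $\eta(K)\subset[t_1,t_N]$, that have the following property. For each $J_l=(t_l,t_{l+1})$ there are a compact semialgebraic set $Y_l$ and a semialgebraic homeomorphism

$$
h_l:J_l\times Y_l\to K\cap\eta^{-1}(J_l),\qquad\eta(h_l(t,x))=t.
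$$

The *vertices* are the components of the sets $K\cap\eta^{-1}(t_l)$. The *edges* are the sets $E=h_l(J_l\times Y)$, where $Y$ is a component of $Y_l$. Write $J_E=J_l$.

The set $\bar E\cap\eta^{-1}(t_l)$ is the decreasing intersection of the closures of the connected sets $h_l((t_l,t_l+\delta)\times Y)$. It is therefore nonempty and connected, and lies in one vertex $E^-$. The upper end similarly determines a vertex $E^+$.

This defines a finite directed graph. For each edge, choose $x_E\in Y$ and put $\sigma_E(t)=h_l(t,x_E)$. This curve extends to a path from $E^-$ to $E^+$.

**Step 2.** Let $S_H\subset K$ and $H'\sim H$. By Theorem 1(i), the null measure $\mu$ in (4) is supported on $K\times\mathbb R^d$. By Theorem 1(ii), the restriction of $\mu_z$ to each vertex is zero.

Apply Proposition 2 to $E\cap\eta^{-1}(J)$ for compact intervals $J\subset J_E$. By the identity theorem, there is a single entire function $w_E$ such that the image of $\mu_z|_E$ is $w_E(t)\,dt$ on $J_E$.

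Next let $V$ be a vertex at level $t_l$, and let $J$ be a short compact interval centered at $t_l$. Let $W$ consist of $V$ and the parts over $J$ of the edges incident to $V$. This set is closed by Step 1. The finitely many sets of this form partition $K\cap\eta^{-1}(J)$, so $W$ is also relatively open.

By Proposition 2, one entire function equals $\sum_{E^+=V}w_E$ just below $t_l$ and $\sum_{E^-=V}w_E$ just above it. Therefore

$$
\sum_{E^+=V}w_E=\sum_{E^-=V}w_E\qquad\text{on all of }\mathbb C. \tag{10}
$$

Choose a spanning forest of the graph. Each edge $e$ outside the forest determines a fundamental cycle, with signed incidences $\varepsilon_{eE}\in\{0,\pm1\}$ and $\varepsilon_{ee}=1$. Then

$$
w_E=\sum_e\varepsilon_{eE}\,w_e. \tag{11}
$$

Indeed, the difference of the two sides satisfies (10) and is supported on a forest, so it vanishes by successive removal of leaves.

**Step 3.** Let $x,x'$ lie in one component $Y$ of $Y_l$, and join them by a semialgebraic path in $Y$. For $t<t'$ in $J_l$, the map $h_l$ sends the boundary of the rectangle formed by $[t,t']$ and this path to a loop. Condition (c) with $m=0$ gives

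$$
\int_t^{t'}\{u(h_l(s,x))-u(h_l(s,x'))\}\,ds=0.
$$

By continuity, $u$ is constant on each set $E\cap\eta^{-1}(t)$. It follows that

$$
\int u\,d\mu_z=\sum_E\int_{J_E}u(\sigma_E(t))\,w_E(t)\,dt. \tag{12}
$$

Lift the fundamental cycle of $e$ to a loop $\mathcal L_e$ in $K$ by following the paths $\sigma_E$ and joining their endpoints inside the vertices. On the joining paths $d\eta=0$. By (11) and (12),

$$
\int u\,d\mu_z=\sum_e\oint_{\mathcal L_e}u\,w_e(\eta)\,d\eta.
$$

Expand each $w_e$ in its Taylor series, which converges uniformly on $\eta(K)$. Every term vanishes by (c). This proves (a). ∎

### Proof of Corollary 1

**(i)** Necessity was shown in Step 3 above. For sufficiency, we claim that the graph has no cycle.

A cycle would lift to a loop that traverses some edge $E$ exactly once. Define a continuous map from $K$ to the unit circle that equals $1$ off $E$ and, on $E$, makes one turn as $\eta$ crosses $J_E$. This map would have winding number $\pm1$ on the loop, contradicting simple connectivity.

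Thus every $w_E$ is zero by (11). The assumption on $u$ gives (12), so $\int u\,d\mu_z=0$.

**(ii)** If $K$ has no simple closed curve, its triangulation is a forest. Its components are simply connected, and all but finitely many level sets of $\eta_z$ are finite. Part (i) then applies to every $u$ and $z$.

Otherwise, the triangulation contains a cycle in its one-skeleton, which gives a simple loop. Choose $z$ so that $\eta_z$ is not constant on it. The measure $d\eta_z$ on this loop is nonzero, so (c), and hence (b), fails for some $u$. ∎

### Proof of Proposition 3

If $K$ has interior, it contains a circle. The construction used above for (b)⇒(c) does not require $K$ to be semialgebraic, and it gives two different equivalent priors with support $K$.

Suppose that $K$ has empty interior. Every point outside $K$ is the start of a ray parallel to the intercept axis that misses $K$. Hence the complement of $K$ is connected.

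Let $K_H=K$ and $H'\sim H$. By Theorem 1(i), the measure (4) is supported on $K\times\mathbb R$. For nonreal $z$, the map $\eta_z:\mathbb R^2\to\mathbb C$ is a homeomorphism, and (3) shows that $\mu_z$ annihilates all polynomials in $\eta_z$.

Lavrentiev's theorem (see Gamelin, 1969) states that polynomials are uniformly dense in the continuous functions on a compact subset of $\mathbb C$ with empty interior and connected complement. So $\mu_z=0$ for nonreal $z$, and by continuity also for real $z$. ∎

### Proof of Theorem 3

Let $R$ bound $|\gamma|$ under $H$, and put $G=G_H(\cdot|0)$. Let $H_L$ be obtained from $H$ by adding to $\gamma$ an independent vector, uniform on the ball of radius $L>R$. Let $v_L$ be the volume of that ball. The numerator and denominator in (2) acquire the same factor, so $G_{H_L}=G_H$. Moreover,

$$
H_L=G\otimes v_L^{-1}d\gamma\qquad\text{on }\{|\gamma|\le L-R\}. \tag{13}
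$$

**(i)** Sufficiency is Corollary 1(ii). For necessity, it is enough to find a nonzero compactly supported divergence-free vector measure of the form

$$
T=T'+(\lambda,0,\ldots,0),\qquad|T'|\le CG,\qquad\lambda\ge0.
$$

To see this, form $\mu$ from (5) and the second family in (7), with $\rho$ supported in $\{|\gamma|\le L-R\}$. The contribution $\lambda\otimes\rho\,d\gamma$ is nonnegative, and the rest is dominated by a multiple of (13). Thus $H_L+\epsilon\mu$ is a mixing measure for small $\epsilon>0$. By (6), it is equivalent to $H$ and has a different prior.

There are three cases.

- If $G$ dominates a multiple of surface measure on a patch of dimension at least two, parametrize a compact part of the patch by a smooth embedding $\iota$ of a ball. Take a nonzero smooth divergence-free field $X$ supported inside the ball. Let $T=T'$ be the image under $\iota$ of $(D\iota)X\,dx$. Then $\int\nabla f\cdot dT=\int\nabla(f\circ\iota)\cdot X\,dx=0$ for smooth $f$.
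- If $S_H$ has dimension one and contains a simple closed curve, let $T=T'$ be the unit tangent times length on that curve.
- If $S_H$ has dimension one and is not intercept-convex, some open segment parallel to the intercept axis lies outside $S_H$ and has both ends in $S_H$. Traverse it in the direction of increasing $a$, and return along a simple semialgebraic arc in the connected set $S_H$. Let $T$ be the unit tangent times length on this loop, with $\lambda$ the length on the segment.

**(ii)** We first reduce to $z=0$. Given $z_0$, tilt $H$ by $e^{\gamma^\top z_0}/\Lambda_H(z_0)$, replace $a$ by $a+b^\top z_0$, and replace $z$ by $z-z_0$. This *recentering* is invertible and preserves equivalence.

One inclusion follows from Proposition 1 and Theorem 1(i). For the other, let $Q$ be a probability measure on $K$ with the same $a$-marginal as $G$. Couple $\beta\sim G$ and $\beta'\sim Q$ so that their intercepts agree.

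Fix $\delta\in(0,1)$ and a compact $K_0\subset\operatorname{int}K$ with $G(K_0)>1-\delta$. Put $\beta''=\delta\beta+(1-\delta)\beta'$. For $\beta\in K_0$, the segment from $\beta$ to $\beta''$ lies in the compact set $\delta K_0+(1-\delta)K\subset\operatorname{int}K$. Define an $\mathbb R^d$-valued measure $V$ by

$$
\int f\,dV=(1-\delta)\,E\Bigl[1_{K_0}(\beta)\,(b-b'')\int_0^1f\bigl(\beta+s(\beta''-\beta)\bigr)\,ds\Bigr].
$$

Then $\operatorname{div}_bV=(1-\delta)(Q''-G|_{K_0})$, where $Q''(A)=P(\beta''\in A,\ \beta\in K_0)$.

Let $g$ be the density of $G$, and let $X=V*\kappa$ for a narrow mollifier $\kappa$. By continuity and positivity of $g$,

$$
g+\operatorname{div}_bX\ge g-(1-\delta)\,g*\kappa\ge c>0\qquad\text{on the support of }X.
$$

Thus $g+\operatorname{div}_bX$ is a probability density. By the coupling, it is within $C\delta$ of $Q$ in $W_1$ when $\kappa$ is narrow enough.

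Take the divergence-free field $T=(\operatorname{div}_bX,-\partial_aX)$. Take $\rho=\vartheta(\gamma/L)/v_L$, where $0\le\vartheta\le1$ is smooth and supported inside the unit ball. For large $L$, (5) and (13) show that the density of $H'=H_L+\mu$ on the support of $\mu$ is

$$
v_L^{-1}\bigl\{g+\vartheta(\gamma/L)\operatorname{div}_bX+L^{-1}\partial_aX\cdot(\nabla\vartheta)(\gamma/L)\bigr\}>0.
$$

So $H'$ is a mixing measure equivalent to $H$. Its prior at zero has density $g+\bar\vartheta\operatorname{div}_bX$, where $\bar\vartheta$ is the average of $\vartheta$ over the unit ball. Let $\bar\vartheta\to1$, and then let $\delta\to0$. ∎

### Proof of Theorem 4

Let $\Delta(H,H')=E_z\int|f_H(y|z)-f_{H'}(y|z)|\,dy$. We first show that

$$
E\,\Delta(\hat H,H^*)\le Cn^{-1/4}, \tag{14}
$$

uniformly over $H^*$ and over sets $\Gamma$ in a fixed ball.

Up to a term free of $H$,

$$
\log f_H(y_i|z_i)=\log\int v_i\,dH-\log\int e^{\gamma^\top z_i}\,dH,\qquad v_i=\exp\Bigl\{\gamma^\top z_i+\frac{y_i\eta_{z_i}-\eta_{z_i}^2/2}{\sigma^2}\Bigr\}.
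$$

With $A_i=e^{C(1+|y_i|)}$, the function $v_i$ takes values in $[1/A_i,A_i]$ and is $A_i$-Lipschitz in $(\beta,\gamma)$. Let $\varepsilon_i$ be independent random signs. The contraction principle, linearity in $H$, and Dudley's bound (Ledoux and Talagrand, 1991) give

$$
E_\varepsilon\sup_H\sum_i\varepsilon_i\log\int v_i\,dH\le E_\varepsilon\sup_{\beta,\gamma}\sum_i\varepsilon_iA_iv_i(\beta,\gamma)\le C\Bigl(\sum_iA_i^4\Bigr)^{1/2}.
$$

The normalizing term is treated in the same way, and $EA_i^4\le C$. Since the likelihood at $\hat H$ is at least that at $H^*$, symmetrization bounds the expected Kullback–Leibler loss by $Cn^{-1/2}$. Pinsker's inequality gives (14).

The space $\mathcal P(B\times\Gamma)$ is compact under $W_1$. By Scheffé's lemma, $\Delta(\cdot,H^*)$ is continuous on it, and its zero set is the equivalence class of $H^*$. It is thus bounded away from zero outside any neighborhood of this class, and (14) proves the first claim.

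It follows that $\hat H$ consistently estimates any functional that is constant on the class and continuous at each of its points. Joint continuity of $(H,z)\mapsto G_H(\cdot|z)$ gives (i) and (ii). In (iii), continuity holds because $G_H(\partial O|z)=0$ throughout the class, by Theorem 1(i). Constancy is Theorem 1(iii). ∎

### Proof of Theorem 5

Steps 1–4 prove the upper bounds, and Step 5 proves the lower bounds.

Let $H,H'\in\mathcal P(B\times\Gamma)$ and $\Delta=\Delta(H,H')$. By recentering, it suffices to compare the priors at $z=0$. The constants are uniform in the point of recentering because $\mathcal Z$ is bounded. Let $\mu$ be as in (4), although it need not be null now. Then $\mu_0=G_H(\cdot|0)-G_{H'}(\cdot|0)$.

**Step 1.** Consider the entire functions $M_l(z)=\int\eta_z^l\,d\mu_z$. We have $M_0=0$, and $|M_l|\le C^l$ on any fixed bounded subset of $\mathbb C^d$.

The Hermite polynomial $\sigma^l\mathrm{He}_l(y/\sigma)$ is unbiased for $\eta^l$, and its second moment is at most $(Cl)^l$. For the cube $D$ in Condition 2, the Cauchy–Schwarz inequality gives

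$$
\int_D|M_l(z)|\,dz\le(Cl)^l\Delta^{1/2}.
$$

Let $\mathbb D$ be a centered complex polydisc of radius at least two that contains $D$. Expansion in tensor Legendre polynomials shows that $\sup_{\mathbb D}|P|\le C_1^{N+1}\int_D|P|$ for polynomials $P$ of degree at most $N$, with $C_1>1$.

By Cauchy's estimate on $4C_1\mathbb D$, the Taylor polynomial of $M_l$ of degree $N$ approximates it on $\mathbb D$ within $C^l(2C_1)^{-N}$. Hence $\sup_{\mathbb D}|M_l|\le(Cl)^l(C_1^N\Delta^{1/2}+2^{-N})$. Optimizing over $N$ gives a constant $\theta\in(0,1)$ such that

$$
\sup_{\mathbb D}|M_l|\le C^l\min\{1,\ l^l\Delta^\theta\},\qquad l\ge1. \tag{15}
$$

**Step 2.** Let $u$ be 1-Lipschitz. After subtracting a constant and truncating outside the coefficient set, we may assume $|u|\le C$ on $\mathbb R^p$.

Let $\kappa$ be a Schwartz function with integral one and Fourier transform supported in the unit ball. For an integer $m\ge1$, put $u_m=u*\{m^p\kappa(m\,\cdot)\}$. Then $\|u-u_m\|_\infty\le C/m$. The function $u_m$ is entire. By Bernstein's inequality, its derivatives of order $j\ge1$ in unit directions are bounded by $Cm^{j-1}$.

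Consider case (i), and suppose $mR\le R_0$. Let $I$ denote integration in $a$ from zero, and define the corrected test function

$$
\Psi(\beta,\gamma)=\sum_{j\ge0}\frac1{j!}\,I^j(\gamma^\top\nabla_b)^ju_m(\beta).
$$

On the support of $\mu$, where $|\gamma|\le2R$,

$$
|\Psi-u_m|\le C\sum_{j\ge1}\frac{(CR)^jm^{j-1}}{(j!)^2}\le CR. \tag{16}
$$

The same correction, applied to a monomial $a^ib^\alpha$ of degree $l=i+|\alpha|$, gives

$$
\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}\gamma^{\alpha'}b^{\alpha-\alpha'}\frac{i!\,a^{i+|\alpha'|}}{(i+|\alpha'|)!}=\frac{i!}{l!}\,\partial_z^\alpha\bigl[e^{\gamma^\top z}(a+b^\top z)^l\bigr]_{z=0}.
$$

Sum this over the Taylor series of $u_m$. The derivative bounds ensure absolute convergence, and we obtain

$$
\int\Psi\,d\mu=\sum_{l\ge1}\frac1{l!}\sum_{|\alpha|\le l}\partial_a^{l-|\alpha|}\partial_b^\alpha u_m(0)\,\frac{\partial^\alpha M_l(0)}{\alpha!}.
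$$

By (15) and Cauchy's estimate, its absolute value is at most

$$
\sum_{l\ge1}\frac{(Cm)^l}{l!}\min\{1,\ l^{Cl}\Delta^\theta\}\le(C'm)^{C'm}\Delta^\theta+2^{-m}, \tag{17}
$$

where we split the sum at a sufficiently large multiple of $m$. Combining (16), (17) and Kantorovich duality gives

$$
\sup_{z\in\mathcal Z}W_1\bigl(G_H(\cdot|z),G_{H'}(\cdot|z)\bigr)\le CR+C/m+(Cm)^{Cm}\Delta^\theta. \tag{18}
$$

**Step 3.** Consider case (ii). Write $\mu=\sum_\gamma\mu^\gamma\otimes\delta_\gamma$, where $\gamma$ runs over the finite set $\Gamma+\Gamma$. Then

$$
M_l(z)=\sum_\gamma e^{\gamma^\top z}P_{\gamma,l}(z),\qquad P_{\gamma,l}(z)=\int\eta_z^l\,d\mu^\gamma,
$$

and each $P_{\gamma,l}$ is a polynomial of degree at most $l$.

Fix a polynomial $\ell_\gamma$ that equals one at $\gamma$ and zero at the other points of $\Gamma+\Gamma$. Put

$$
Q=\sum_{j=l+1}^{2l+1}\binom{2l+1}{j}\ell_\gamma^{\,j}(1-\ell_\gamma)^{2l+1-j}.
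$$

Then $Q-1$ vanishes to order $l+1$ at $\gamma$, and $Q$ vanishes to that order at the other points. Hence $Q(\partial_z)M_l=e^{\gamma^\top z}P_{\gamma,l}$.

The degree of $Q$ is at most $Cl$, and the absolute values of its coefficients sum to at most $C^l$. By (15) and Cauchy's estimate, $|P_{\gamma,l}|\le(Cl)^{Cl}\Delta^\theta$ on the unit polydisc.

The coefficients of $\sum_\gamma P_{\gamma,l}$ are positive integer multiples of the moments of $\mu_0$ of order $l$. These moments are thus bounded by $C^l\min\{1,l^{Cl}\Delta^\theta\}$. Taylor expansion now bounds $|\int u_m\,d\mu_0|$ by (17). So (18) holds for every $m$, without the term $CR$.

**Step 4.** Apply these bounds to $\hat H$ and $H^*$. By (14) and Jensen's inequality, $E\Delta^\theta\le Cn^{-\theta/4}$.

For large $n$, take $m=\lfloor\min\{R_0/R,\ c/\epsilon_n\}\rfloor$ in case (i), with $R_0/0=\infty$. Take $m=\lfloor c/\epsilon_n\rfloor$ in case (ii). For small $c$ we have $(Cm)^{Cm}\le n^{\theta/8}$, which proves both upper bounds. Bounded $n$ is absorbed into the constants.

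**Step 5.** For the term $R>0$, let $G$ be uniform on a circle in $B$ parallel to the $(a,b_1)$-plane. Put $H=G\otimes\mathrm{Unif}(\Gamma)$. Form $\mu$ from (5), using this circle with exponent zero in (7). Take $\rho=R^{-d}\vartheta(\gamma/R)$, for a fixed smooth probability density $\vartheta$ supported inside the unit ball.

Then $|\mu|\le C(1+1/R)H$, so $H'=H+cR\mu$ belongs to $\mathcal P(B\times\Gamma)$. The quantity $|\oint b_1\,d\eta_z|$ is the area enclosed by the circle. By (6), $H'\sim H$, and the two means of $b_1$ differ by at least $cR$ at every $z\in\mathcal Z$. Hence $\mathcal R_n(\Gamma)\ge cR$.

For the term $\epsilon_n$, let $j$ be uniform on $\{1,\ldots,m\}$. The laws of $\cos(2j\pi/m)$ and $\cos\{(2j+1)\pi/m\}$ have equal moments of all orders below $m$. Their atoms interlace, and a fixed fraction of their mass lies where the spacing is at least $c/m$. Their $W_1$ distance is thus at least $c/m$.

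Place these two laws on a short segment of $B$ parallel to the intercept axis, with one fixed gate slope in $\Gamma$. The Hermite expansion of the Gaussian density bounds the $L^1$ distance between the resulting response densities by $\sum_{l\ge m}C^l/\sqrt{l!}$, uniformly in $z$.

For $m=\lceil C/\epsilon_n\rceil$, this sum is at most $1/n$. The two sample distributions are then within $1/2$ in total variation, and Le Cam's two-point bound gives $\mathcal R_n(\Gamma)\ge c\epsilon_n$. This proves the lower bound in (ii) and, together with the bound $cR$, the lower bound in (i). ∎
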